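# Finite-Speed Generative PDEs: Rigidity and Breakdown of the Flow ODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kac generative model replaces the heat equation by a telegrapher's equation in each coordinate and thereby obtains a bounded velocity field. We study what arbitrary linear PDEs with constant coefficients can achieve in this role. First, if the law of a finite-speed process starting at a point solves such an equation of order $m$, then it has at most $m$ atoms, which move with constant velocities and initially carry all the mass. In dimension $d\ge2$, no nonzero process of this kind is isotropic. Second, the atoms can destroy deterministic sampling. For every model with three non-collinear atoms, there are positive Hölder densities in $W^{\beta,1}$, with any prescribed $\beta<1$, for which the flow ODE has no flow map. This is sharp, since bounded variation suffices. For the Kac model, we further construct velocity fields which converge locally uniformly to the exact one, while their generated laws converge to a distribution at total variation distance almost one from the data.

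## 1 Introduction

A flow-based generative model perturbs the data by noise, learns the velocity field of the resulting probability flow, and integrates an ODE backwards in time. The program of [18] asks which physical PDEs can supply the noise. Duong, Chemseddine, Friz and Steidl [13] proposed the telegrapher's equation, whose finite propagation speed keeps the velocity bounded. Their model has since been distilled [14] and given an Ornstein–Uhlenbeck version [12]. It raises two basic questions:

1. *Which finite-speed PDE models exist?* In several dimensions, [13] resorts to independent one-dimensional Kac processes. The authors of [14] ask for genuinely multi-dimensional processes governed by a hyperbolic equation. One would especially like to recover the isotropy of Brownian motion.
2. *Does a bounded velocity yield a sampler?* The existence theorem for the ODE quoted in [13] and the stability theorem of [14] both assume spatial Lipschitz continuity, which does not follow from a speed limit.

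We address both questions for constant-coefficient equations and systems of arbitrary order.

Motions with finitely many velocities are known to satisfy higher-order hyperbolic equations [17]. The planar isotropic random flight satisfies the telegrapher's equation inside its light cone [16]. The closest rigidity result that we know is Brenner's theorem [5]: a symmetric hyperbolic system with constant coefficients is well posed in $L_p$, $p\neq2$, only if its principal matrices commute. We assume no well-posedness and control just one component of one solution.

Bounded divergence-free fields without a unique flow go back to [1, 11]. Hölder fields without any measure-preserving flow were constructed in [19], and non-selection by smooth approximation is studied in [6]. In these works the field can be designed freely. Here the model is fixed, and the whole time-dependent field is determined by a single data density. For diffusion models, Cont [8] studies the flow ODE and exhibits a failure at the data time. The failure below occurs at positive noise levels, where the velocity of the heat flow is smooth for all data.

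**Contributions**

1. We prove that every finite-speed PDE noise is, to leading order, a motion with finitely many velocities, and that it cannot be isotropic for $d\ge2$ (Theorem 3.3).
2. We show that one derivative of the data in $L_1$ is the sharp threshold for a flow map, for every model with three non-collinear velocities (Theorem 5.3). The positive half is a short consequence of [4].
3. We show that flow matching for the Kac model can converge to the wrong distribution, even when the velocity error vanishes locally uniformly (Theorem 5.5).

**Outline of the paper.** Section 2 fixes the setting, and Section 3 proves rigidity. Section 4 introduces a cascade of oscillations which merges trajectories. In Section 5, we realize this cascade through the data.

## 2 Preliminaries: Finite-Speed Noise and its Flow ODE

A *noise* is a process $(K_t)_{t\ge0}$ in $\mathbb R^d$ with $K_0=0$ whose paths are Lipschitz with a fixed constant $c_*$. Its law $\mu_t$ and its flux $j_t(A):=\mathbb E[\dot K_t1_A(K_t)]$, defined for a.e. $t$, satisfy
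$$\partial_t\mu_t+\nabla\cdot j_t=0,\qquad |j_t|\le c_*\mu_t .$$

Consider a narrowly continuous family $(\nu_t)_{t>0}$ of signed measures, supported in $\{|x|\le c_*t\}$, with total variation at most $C(1+t)^C$. We say that it has *order at most $m$* if
$$P_*(\partial_t,\nabla)\nu=0\quad\text{in }\mathcal D'((0,\infty)\times\mathbb R^d)$$
for a nonzero polynomial $P_*$ of total degree at most $m$. No hyperbolicity is assumed. By Cramer's rule, this covers components of solutions of square constant-coefficient systems with nonzero determinant.

We call $K$ a *PDE noise* if $\mu$ has finite order. We call it a *PDE model* if, in addition, a version of $j$ has components of finite order.

**Example 2.1.** Let $\dot K$ be a Markov chain on $m$ velocities. The laws of $K_t$ restricted to the states solve an $m\times m$ transport system, so $K$ is a PDE model of order at most $m$. The *Kac model* of [13] is the case $\dot K_t\in\{\pm c\}^d$, where the signs are initially uniform and flip independently at rate $a>0$. Its law has an atom of mass $2^{-d}e^{-dat}$ at each point of $\{\pm ct\}^d$. ⋄

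For a positive data density $f$, set
$$B=(u,J):=(\mu_t*f,\ j_t*f),\qquad v:=J/u .$$
Then $|v|\le c_*$. This is the field learned by flow matching [13, Section 6], whose loss is, up to constants, $\mathcal L(\tilde v)=\int_0^T\!\int|\tilde v-v|^2u\,dx\,dt$. To sample, one draws $X_T\sim u_T$ and solves backwards the *flow ODE*
$$\dot X_t=v(t,X_t),\qquad 0\le t\le T. \tag{2.1}$$

A *generalized flow* is a probability measure $\eta$ on solutions of (2.1) under which $X_t\sim u_t$ for all $t$. One always exists by the superposition principle [3, Theorem 8.2.1]. We call $\eta$ a *flow map* if the path is almost surely a measurable function of $X_T$. This amounts to a measurable selection $\varphi(\cdot,x)$ of solutions with $\varphi(T,x)=x$ and $\varphi(t,\cdot)_\sharp u_T=u_t$.

*Notational conventions.* We write $\hat\nu(\xi)=\int e^{-i\xi\cdot x}d\nu(x)$. Constants $C$ may change from line to line. A function is *almost Lipschitz* if it is Hölder continuous with every exponent below one.

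## 3 Rigidity of Finite-Speed PDEs

### 3.1 A High-Frequency Expansion

We first show that the speed limit forces hyperbolicity.

**Lemma 3.1.** *Let $\nu\ne0$ have order at most $m$. On $\mathcal U:=\{(z,\xi)\in\mathbb C^{1+d}:\operatorname{Re}z>c_*|\operatorname{Im}\xi|\}$, it holds*
$$F(z,\xi):=\int_0^\infty e^{-zt}\hat\nu_t(\xi)\,dt=\frac{Q(z,\xi)}{P(z,\xi)}$$
*with polynomials $P,Q$. Here $P$ has total degree $n\le m$, is monic of degree $n$ in $z$, and $\deg_zQ<n$. Neither $P$ nor its principal part $P^\circ$ vanishes in $\mathcal U$.*

*Proof.* The support and growth conditions make $F$ holomorphic in $\mathcal U$. For each $\xi$, we have the ODE $P_*(\partial_t,i\xi)\hat\nu_t(\xi)=0$. On the dense open set where its leading coefficient is nonzero, $\hat\nu_t(\xi)$ is an exponential polynomial in $t$, and
$$\partial_t^k\hat\nu_{0+}(\xi)=\lim_{h\downarrow0}h^{-k}\sum_{l=0}^k(-1)^{k-l}\binom kl\hat\nu_{(l+1)h}(\xi).$$
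By the support condition, replacing $e^{-i\xi\cdot x}$ with its Taylor polynomial of degree $k$ changes the difference quotient by $O(h)$. Hence $\partial_t^k\hat\nu_{0+}$ is a pointwise limit of polynomials of degree at most $k$, and so is a polynomial. The Laplace transform of the ODE now shows that $P_*(z,i\xi)F$ is a polynomial.

Write $F=Q/P$ in lowest terms, so that $n:=\deg P\le m$. If $P$ vanished somewhere in $\mathcal U$, then $P$ and $Q=PF$ would vanish on a common piece of hypersurface, contradicting coprimality. Since $\mathcal U$ is a connected open cone, Hurwitz's theorem shows that $P^\circ=\lim_{r\to\infty}r^{-n}P(r\,\cdot)$ has no zeros there either. In particular, $P^\circ(1,0)\ne0$, and we can normalize $P$ to be monic. Finally, $F\to0$ as $z\to+\infty$, which gives $\deg_zQ<n$. ∎

**Proposition 3.2.** *Let $\nu$ have order at most $m$. There are at most $m$ distinct vectors $w_k\in\mathbb R^d$ and entire functions $p_k$ such that*
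$$\nu_t=\sum_kp_k(t)\,\delta_{tw_k}+r_t\quad(t>0),\qquad \sum_kp_k(0)=\lim_{t\downarrow0}\nu_t(\mathbb R^d),$$
*where $r_t$ has no atoms. Further, there is a nonzero homogeneous polynomial $D$ such that the following holds uniformly in $0<t\le T$, for every $T$:*

*i) $|\hat r_t(\xi)|\le C$ and $|\partial_t\hat r_t(\xi)|\le C(1+|\xi|)$ on $\mathbb R^d$.*

*ii) For compact $\Gamma\subset\{\omega\in\mathbb R^d\setminus\{0\}:D(\omega)\ne0\}$,*
$$|\hat r_t(\lambda\omega)|\le C/\lambda,\qquad|\partial_t\hat r_t(\lambda\omega)|\le C\qquad(\omega\in\Gamma,\ \lambda\ge1).$$

*iii) For every fixed $\omega\ne0$, the image of $\nu_t$ under $x\mapsto\omega\cdot x$ consists of finitely many atoms and a density bounded by $C$.*

*Proof.* We may assume $\nu\neq0$. Let $D$ be the discriminant in $z$ of the square-free part of $P^\circ$. For real $\omega$, the roots of $P^\circ(\cdot,\omega)$ are imaginary, by Lemma 3.1 and homogeneity. Thus
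$$P^\circ(z,\omega)=\prod_l(z+i\kappa_l(\omega))^{n_l}$$
with distinct real $\kappa_l$. In Steps 1–3, $\omega$ is either an arbitrary fixed nonzero vector, or ranges over a small ball $O\subset\{D\ne0\}$, on which the $\kappa_l$ are analytic.

*Step 1: location of the roots.* We use a classical argument for hyperbolic polynomials, see [15, Chapter 12]. For small complex $\varepsilon$, grouping the roots gives
$$\varepsilon^nP(z/\varepsilon,\omega/\varepsilon)=\prod_lW_l(z+i\kappa_l,\varepsilon,\omega),$$
where $W_l$ is monic in its first variable, has analytic coefficients, and $W_l(y,0,\omega)=y^{n_l}$. For real $\varepsilon$ of either sign, Lemma 3.1 implies $\operatorname{Re}(y/\varepsilon)\le0$ at each root $y$ of $W_l$.

Fix $\omega$ and expand such a root as a Puiseux series in $\varepsilon^{1/q}$. Suppose its leading term is $A\varepsilon^{k/q}$ with $A\ne0$ and $0<k<q$. The determinations $|\varepsilon|^{1/q}e^{i\pi j/q}$, $0\le j<2q$, all correspond to real $\varepsilon$. They give $\operatorname{Re}(A\zeta^j)\le0$, where $\zeta=e^{i\pi(k/q-1)}$. These numbers sum to zero, so they all vanish. This is impossible because $\zeta\notin\mathbb R$.

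Hence all roots of $W_l$ are $O(\varepsilon)$, and the monic polynomial $\varepsilon^{-n_l}W_l(\varepsilon y,\varepsilon,\omega)$ has analytic coefficients. Its roots are bounded by some $R/2$, locally uniformly in $(\varepsilon,\omega)$.

*Step 2: the amplitudes.* For small real $\varepsilon\ne0$, Laplace inversion yields
$$\hat\nu_t(\omega/\varepsilon)=\sum_le^{-it\kappa_l/\varepsilon}M_l(t,\varepsilon,\omega),\qquad M_l:=\frac1{2\pi i}\oint_{|y|=R}e^{ty}\,\frac QP\Big(y-\frac{i\kappa_l}\varepsilon,\frac\omega\varepsilon\Big)dy. \tag{3.1}$$
Near the contour, Step 1 shows that the denominator is $\varepsilon^{n_l-n}$ times a nonvanishing analytic function. So the quotient has at most a pole at $\varepsilon=0$. For $\operatorname{Re}y>0$, it is given by the Laplace integral and therefore stays bounded as real $\varepsilon\to0$. Its negative Laurent coefficients thus vanish on half of the contour, and by analyticity in $y$ on all of it. Consequently, $M_l$ is jointly analytic near $\varepsilon=0$ and entire in $t$.

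*Step 3: projections.* By (3.1), as $\lambda\to\pm\infty$,
$$\hat\nu_t(\lambda\omega)=\sum_le^{-i\lambda t\kappa_l}\Big(M_l(t,0,\omega)+\frac{i\,\partial_\varepsilon M_l(t,0,\omega)}{1+i\lambda}\Big)+O(\lambda^{-2}).$$
The error is integrable over $\mathbb R$, uniformly in $t\le T$, and $(1+i\lambda)^{-1}$ is the transform of $e^{-x}1_{x>0}$. This proves iii), with atomic part $\sum_lM_l(t,0,\omega)\delta_{t\kappa_l}$.

*Step 4: the atoms.* Fix $t>0$ and let $r_t$ be the non-atomic part of $\nu_t$. For a.e. $\omega$, the projection separates the atoms of $\nu_t$ and creates no atoms from $r_t$. The latter follows from Fubini's theorem, since $|r_t|\otimes|r_t|$ does not charge the diagonal.

If $tw$ is an atom, Step 3 therefore gives $P^\circ(-i\omega\cdot w,\omega)=0$ for a.e. $\omega$. Hence $z+i\xi\cdot w$ divides $P^\circ$. Let $w_k$ be the real vectors with this divisibility property. There are at most $n$ of them, and we set $p_k(t):=\nu_t(\{tw_k\})$.

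On $O$, the functions $\omega\cdot w_k$ are distinct members of the family $\kappa_l$. Comparing atomic parts, we find that $M_l(t,0,\omega)$ equals $p_k(t)$ if $\kappa_l=\omega\cdot w_k$, and vanishes for the remaining $l$. This holds for a.e. $\omega\in O$, and then everywhere by continuity. Thus $p_k$ is entire. Letting $t\downarrow0$ and then $\varepsilon\to0$ in (3.1) gives the formula for $\sum_kp_k(0)$. Subtracting the atoms from (3.1) gives ii) for large $\lambda$.

It remains to prove i), which also covers bounded $\lambda$. We have $P(\partial_t,\xi)\hat\nu_t(\xi)=0$. After rescaling time by $1+|\xi|$, this is a monic ODE with uniformly bounded coefficients. By compactness, solutions of such ODEs satisfy $|y'(0)|\le C\sup_{[0,1]}|y|$. Since $\hat\nu_t$ is bounded for $t\le T+1$, the claim follows. ∎

### 3.2 Ballistic Atoms and the Lack of Isotropy

We now obtain our first main result.

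**Theorem 3.3.** *Let $K$ be a PDE noise of order at most $m$. Then the following holds true:*

*i) The atoms of $\mu_t$ lie on at most $m$ rays $tw_k$. Their masses $p_k(t)$ are entire functions with $\sum_kp_k(0)=1$.*

*ii) The limit $\Sigma:=\lim_{t\downarrow0}t^{-2}\operatorname{Cov}(K_t)$ exists and has rank at most $m-1$.*

*iii) If the orthogonal projection of $\mu_t$ onto some two-dimensional subspace is rotation invariant for all $t$, then the projection of $K$ vanishes almost surely. In particular, for $d\ge2$ the only isotropic PDE noise is $K\equiv0$.*

*Proof.* Part i) is contained in Proposition 3.2. It shows that the bounded variables $K_t/t$ converge in law to $\sum_kp_k(0)\delta_{w_k}$, which gives ii).

For iii), let $Y=(Y^1,Y^2)$ be the projected process. Suppose that $p:=\mathbb P(\sup_{t\le T}|Y_t|\ge\rho)>0$ for some $T,\rho>0$. On this event, $Y$ spends time at least $r/(2c_*)$ in each annulus $\{r/2<|y|<r\}$ with $r\le\rho$. By rotation invariance,
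$$\mathbb P\big(0<|Y^1_t|\le\varepsilon\ \big|\ |Y_t|\big)\ge\frac{2\varepsilon}{\pi|Y_t|}\qquad\text{on }\{|Y_t|\ge\varepsilon\}.$$
Summing over the dyadic annuli between $\varepsilon$ and $\rho$, we obtain
$$\int_0^T\mathbb P(0<|Y_t^1|\le\varepsilon)\,dt\ \ge\ \frac{p\,\varepsilon}{\pi c_*}\Big\lfloor\log_2\frac\rho\varepsilon\Big\rfloor .$$
By Proposition 3.2 iii), the left-hand side is at most $C\varepsilon$. Letting $\varepsilon\to0$ gives a contradiction. ∎

We call the $w_k$ with $p_k\not\equiv0$ the *ballistic velocities*.

**Remark 3.4.** Example 2.1 realizes any $m$ velocities with any initial weights, so i) and ii) are sharp. Initial spreading at linear rate in all directions requires an equation of order at least $d+1$. Constant coefficients are essential: for $\Theta$ uniform on the unit sphere, the law of $t\Theta$ solves the Euler–Poisson–Darboux equation $\partial_{tt}\mu+\frac{d-1}t\partial_t\mu=\Delta\mu$. By [16], it is also essential that the equation holds across the wave front. ⋄

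## 4 A Cascade which Merges Trajectories

An atom carries an unsmoothed copy of the data along a straight line. In space-time, this contributes a shear to $B$, like the Mikado flows of [10]. Two atoms give two shears, which we alternate on ever finer scales, following the idea of [11, 7].

A fixed oscillation averages out unless the trajectory moves with it, and the background velocity varies between trajectories. We therefore use chirps, which sweep through a whole interval of velocities.

Fix $0<\gamma\le\frac14$ and set
$$\lambda_n=2^{n^3},\quad N_n=\lambda_n^\gamma,\quad\Delta_n=\frac{N_n}{\lambda_n},\quad\ell_n=\frac{2^n}{\lambda_{n-1}},\quad A_n=\frac{\ell_n\lambda_n}{\sqrt{2\pi N_n}},\quad\sigma_n=-\sum_{k\ge n}\Delta_k .$$
Then $\ell_n\lambda_n=\lambda_n^{o(1)}$, $A_n=\lambda_n^{-\gamma/2+o(1)}$ and $|\sigma_n|\le2\Delta_n$.

For $0<\vartheta\le\frac18$, choose $\chi\in C_c^\infty((-3\vartheta,3\vartheta);[0,1])$ equal to one on $[-2\vartheta,2\vartheta]$. Let $g_N(\sigma):=\chi(\sigma/N)e^{i\sigma^2/(2N)}$, so that $\hat g_N(\tau)=N\int\chi(\rho)e^{iN(\rho^2/2-\tau\rho)}d\rho$. Stationary phase, van der Corput's lemma and integration by parts give, respectively,
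$$\hat g_N(\tau)=\sqrt{2\pi N}\,e^{i\pi/4-iN\tau^2/2}+O(1)\qquad(|\tau|\le\vartheta), \tag{4.1}$$
$$|\hat g_N|\le C\sqrt N,\qquad|\hat g_N(\tau)|\le C_kN(N|\tau|)^{-k}\quad(|\tau|\ge4\vartheta,\ k\in\mathbb N). \tag{4.2}$$
With the midpoint $\bar\sigma_n$ of $[\sigma_n,\sigma_{n+1}]$, define
$$H_n(s,y):=A_n\operatorname{Re}\big[g_{N_n}(\lambda_n(s-\bar\sigma_n))\,e^{i\lambda_ny}\big],\qquad s,y\in\mathbb R .$$
This function vanishes outside the layer $\sigma_n<s<\sigma_{n+1}$. Finally, let $\iota(n)\in\{1,2\}$ have the parity of $n$.

**Lemma 4.1.** *Let $(s,y_1,\dots,y_d)$ be affine coordinates on space-time, and let $z_0\in\{s=0\}$ have time coordinate in $(0,T)$. Assume that near $z_0$,*
$$B=L+\sum_{n\ge n_0}p_{\iota(n)}H_n(s,y_{\iota(n)})\,\partial_{y_{\iota(n+1)}}, \tag{4.3}$$
*where $p_1,p_2$ are smooth and positive, $L$ is almost Lipschitz, and its components satisfy $L^s>0$ and $|L^{y_1}|,|L^{y_2}|\le\vartheta L^s$.*

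*Then every sufficiently small ball $U\subset\{s=0\}$ around $z_0$ has the following property. Under any generalized flow, $U$ is hit with positive probability, and at most once. Given the hitting point $Z$, the conditional law of the path before the hit almost surely has no atoms.*

*Proof.* Near $z_0$, solutions have bounded speed, and $\dot s=L^s/u$ is bounded below. Hence, for small $\rho$ and $U$, any solution meeting $(-\rho,\rho)\times U$ does so in a single passage, during which it is a graph $y(s)$ over $[-\rho,\rho]$. Expectations below are restricted to these solutions. For $\phi\in C_c(U)$ and $|\sigma|<\rho$, we have
$$\mathbb E\,\phi(y(\sigma))=c_0\int\phi(y)L^s(\sigma,y)\,dy, \tag{4.4}$$
where $c_0>0$ is the Jacobian of the coordinates. Indeed, $\mathbb E\int\psi(s)\phi(y)\dot s\,dt=\iint\psi\phi B^s\,dt\,dx$ for $\psi\in C_c((-\rho,\rho))$, and both sides of (4.4) are continuous in $\sigma$. In particular, $U$ is hit with positive probability. Put $Y_n:=y(\sigma_n)$ and $Z:=y(0)$, with $n$ large throughout.

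*Step 1: passage through one layer.* Write $\iota=\iota(n)$ and $\iota'=\iota(n\pm1)$. In the $n$-th layer,
$$\frac{dy}{ds}=b(s,y)+q_\iota(s,y)H_n(s,y_\iota)\,e_{\iota'},\qquad b:=\frac{L^y}{L^s},\quad q_\iota:=\frac{p_\iota}{L^s}.$$
Extend $b(0,\cdot)$ and $q_\iota(0,\cdot)$ to $\mathbb R^d$ by composing with the projection onto a ball containing all our graphs. Mollify at scale $\Delta_n$ to obtain $b^n$ and $q^n$. These functions have Lipschitz constant at most $\lambda_n^{o(1)}$, and satisfy $|b^n_\iota|\le\vartheta$ and $C^{-1}\le q^n\le C$.

Along the passage, $b$ and $q_\iota$ differ from $b^n(Y_{n+1})$ and $q^n(Y_{n+1})$ by at most $\Delta_n^{1-o(1)}$. The oscillation does not force the coordinate $y_\iota$, so
$$y_\iota(s)=(Y_{n+1})_\iota+b^n_\iota(Y_{n+1})(s-\sigma_{n+1})+O(\Delta_n^{2-o(1)}).$$
We insert this into $H_n$ and integrate over the layer. The resulting errors total at most $\lambda_n\Delta_n^{3-o(1)}\le\lambda_n^{-1}$. By (4.1), we obtain
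$$Y_n=\Phi_n(Y_{n+1})+O(\lambda_n^{-1}), \tag{4.5}$$
where
$$\Phi_n(y):=y-\Delta_nb^n(y)-\ell_nq^n(y)\cos(\lambda_ny_\iota+\theta_n(y))\,e_{\iota'},\qquad\theta_n:=\frac\pi4-\frac{N_n}2\big(b_\iota^n+(b^n_\iota)^2\big).$$
Note that $\operatorname{Lip}\Phi_n\le C\ell_n\lambda_n=C2^n\lambda_n/\lambda_{n-1}$.

*Step 2: transport of a phase.* Fix an integer $m\ne0$. For $k$ large, depending on $m$, define
$$G_k(y):=\exp(im\lambda_{k-1}y_{\iota(k-1)}),\qquad G_{n+1}:=G_n\circ\Phi_n\quad(n\ge k).$$
Then $|G_n|=1$ and
$$\operatorname{Lip}G_n\le|m|\lambda_{n-1}\prod_{j=k}^{n-1}C2^j\le2^{n^2}\lambda_{n-1}\le2^{-n^2}\lambda_n . \tag{4.6}$$
Together with (4.5), this gives
$$|G_n(Y_n)-G_k(Y_k)|\le C2^{-k}\qquad(n\ge k). \tag{4.7}$$

*Step 3: the phase averages out on finer scales.* Let $\mathcal A_nG(y)$ be the mean of $G$ over the segment $y+[0,2\pi/\lambda_n]e_{\iota(n)}$. Set $\varepsilon_n:=\|\mathcal A_{n-1}G_n\|_\infty$, so that $\varepsilon_k=0$.

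For $0\le r\le2\pi/\lambda_n$ and $y':=y-\Delta_nb^n(y)$, we have
$$\Phi_n(y+re_\iota)=y'-\ell_nq^n(y)\cos(\lambda_nr+\lambda_ny_\iota+\theta_n(y))\,e_{\iota'}+O(\lambda_n^{-1}),$$
because $\Delta_n$ and $\ell_nN_n$ are at most $\lambda_n^{\gamma-1+o(1)}$. By (4.6),
$$\mathcal A_nG_{n+1}(y)=\int G_n(y'+xe_{\iota'})\,\varrho(x)\,dx+O(2^{-n^2}),$$
where $\varrho$ is the arcsine density on $[-\ell_nq^n(y),\ell_nq^n(y)]$. For $0\le h\le2\pi/\lambda_{n-1}$, it satisfies
$$\|\varrho(\cdot-h)-\varrho\|_{L_1}\le C(h/\ell_n)^{1/2}\le C2^{-n/2}.$$
At this cost, we can replace $G_n$ in the integral by $\mathcal A_{n-1}G_n$. Hence $\varepsilon_{n+1}\le\varepsilon_n+C2^{-n/2}$, and $\varepsilon_n\le C2^{-k/2}$ for all $n\ge k$.

*Step 4: conclusion.* Since $Y_n\to Z$ uniformly, (4.4) and uniform continuity give
$$\mathbb E[G_n(Y_n)\phi(Z)]=c_0\int(\mathcal A_{n-1}G_n)\,\phi\,L^s(0,\cdot)\,dy+o(1)\qquad(n\to\infty).$$
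With (4.7), we infer $|\mathbb E[G_k(Y_k)\phi(Z)]|\le C2^{-k/2}\,\mathbb E|\phi(Z)|$ for all $\phi\in C_c(U)$. Thus
$$\big|\mathbb E\big[\exp(im\lambda_{k-1}(Y_k)_{\iota(k-1)})\mid Z\big]\big|\le C2^{-k/2}\qquad\text{a.s. on }\{Z\in U\}.$$
As $m\ne0$ was arbitrary, the conditional law of $\lambda_{k-1}(Y_k)_{\iota(k-1)}$ modulo $2\pi$ almost surely converges to the uniform law. An atom in the conditional law of the past would give each of these laws an atom of at least the same mass. This is incompatible with the convergence. ∎

## 5 The Flow ODE of a Finite-Speed Model

### 5.1 One Derivative Suffices

We use the following theorem of Bianchini and Bonicatto [4]. Suppose that $v\in L_1((0,T);BV_{\rm loc})$ is bounded, and that its continuity equation has a solution $u$ with $C^{-1}\le u\le C$. Then bounded weak solutions are determined by their initial value, and, by time reversal, by their terminal value.

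**Proposition 5.1.** *Let $f\in BV_{\rm loc}$ be a density such that $f$ and $1/f$ are locally bounded. Then, for every noise, the generalized flow is unique and is a flow map.*

*Proof.* Solutions ending in a bounded set depend on $f$ only in a ball. Replacing $f$ by one outside a larger ball, we get $C^{-1}\le u\le C$ and $u,J,v\in L_\infty((0,T);BV_{\rm loc})$. So the quoted theorem applies to these solutions.

We conclude by the standard argument of [2]. If $\eta$ is not a flow map, there are a time $t$ and a Borel set $A$ such that $\pi(x):=\eta(X_t\in A\mid X_T=x)$ lies in $(0,1)$ on a bounded set $E$ of positive measure. Weight $\eta$ by
$$1_E(X_T)(1-\pi(X_T))1_A(X_t)\qquad\text{and}\qquad1_E(X_T)\pi(X_T)1_{A^c}(X_t).$$
This gives two bounded solutions of the continuity equation which agree at $T$ and differ at $t$, a contradiction. Uniqueness follows by applying this to the average of two generalized flows. ∎

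### 5.2 Less than One Derivative Does Not

From now on, let $K$ be a PDE model. For fixed $w$, a Lipschitz path satisfies $\dot K_t=w$ for a.e. $t$ with $K_t=tw$. Hence $j_t(\{tw\})=w\,\mu_t(\{tw\})$ for a.e. $t$, and by analyticity for all $t>0$. Proposition 3.2 therefore gives
$$(\mu_t,j_t)=\sum_kp_k(t)\,\mathbf w_k\,\delta_{tw_k}+r_t,\qquad\mathbf w_k:=(1,w_k). \tag{5.1}$$
The vector measure $r_t$ satisfies parts i) and ii) of that proposition, with $D$ the product of the polynomials of its components. By part i) and finite speed, smooth data produce a locally Lipschitz field $B$ on $[0,T]\times\mathbb R^d$.

The next lemma shows that $r_t$ regularizes our oscillations.

**Lemma 5.2.** *Let $\xi,\omega$ be linearly independent, with $D(\xi+\tau\omega)\ne0$ for $|\tau|\le4\vartheta$. For $\zeta\in C_c^\infty(\mathbb R^d)$ and $s_*\in\mathbb R$, set*
$$h_n(x):=\zeta(x)H_n(\omega\cdot x-s_*,\xi\cdot x),\qquad R_n(t,\cdot):=r_t*h_n .$$
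*Then the following norms are summable in $n$:*

*i) $\|h_n\|_{C^\alpha}$ for $0<\alpha<\gamma/2$, and $\|h_n\|_{W^{\beta,1}}$ for $0<\beta<1-\gamma/2$;*

*ii) $\|R_n\|_{C^{\alpha'}((0,T]\times\mathbb R^d)}$ for $0<\alpha'<1$, and $\sup_{t\le T}\|\nabla_xR_n(t,\cdot)\|_{L_2}$.*

*Proof.* We have $|h_n|\le CA_n$ and $|\nabla h_n|\le CA_n\lambda_n$, and the support of $h_n$ has volume $O(\Delta_n)$. Interpolation bounds the norms in i) by $CA_n\lambda_n^\alpha$ and $CA_n\Delta_n\lambda_n^\beta$, which are summable.

Let $\Gamma=-\Gamma$ be a compact neighborhood of $\{\xi+\tau\omega:|\tau|\le4\vartheta\}$ avoiding the origin and the zeros of $D$. By Fourier inversion, $h_n$ is the real part of a superposition of the functions $\zeta(x)e^{i\lambda_n(\xi+\tau\omega)\cdot x}$, with weights of modulus $A_n|\hat g_{N_n}(\tau)|/(2\pi)$. Thus (4.2) and the rapid decay of $\hat\zeta$ give
$$\|\hat h_n\|_{L_1}\le CA_n\sqrt{N_n}=\lambda_n^{o(1)},\qquad\int_{\mathbb R^d\setminus\lambda_n\Gamma}(1+|\xi'|)\,|\hat h_n(\xi')|\,d\xi'\le C\lambda_n^{-1}.$$
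Proposition 3.2 now yields $|R_n|\le\lambda_n^{-1+o(1)}$ and $|\nabla_{t,x}R_n|\le\lambda_n^{o(1)}$. This proves the Hölder bound.

By Plancherel's theorem, the frequencies in $\lambda_n\Gamma$ contribute at most $C\|h_n\|_{L_2}\le CA_n$ to $\|\nabla_xR_n\|_{L_2}$. The others contribute $O(\lambda_n^{-1})$ pointwise, which suffices because $R_n$ is supported in a fixed ball. ∎

We can now prove our second main result. Its hypothesis holds for the Kac model with $d\ge2$ and every $T$. By Theorem 3.3, it also holds for every PDE model with $\operatorname{rank}\Sigma\ge2$ and every $T$ outside a discrete set.

**Theorem 5.3.** *Consider a PDE model with three non-collinear ballistic velocities $w_1,w_2,w_3$ whose masses are positive at time $T>0$. Let $f_0$ be a positive real-analytic density, for example a Gaussian mixture, and let $\beta,\varepsilon\in(0,1)$. Then there are $\alpha=\alpha(\beta)>0$ and a probability density $f$, equal to $f_0$ outside a compact set, with*
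$$|f-f_0|\le\varepsilon f_0,\qquad\|f-f_0\|_{C^\alpha}+\|f-f_0\|_{W^{\beta,1}}\le\varepsilon,$$
*whose velocity field is bounded and continuous, and for which the following holds true:*

*i) With probability at least $1-\varepsilon$, a latent sample $x\sim u_T$ is the endpoint of uncountably many solutions of (2.1).*

*ii) The flow ODE (2.1) has no flow map.*

*Proof.* Fix $\gamma\le\frac14$ with $0<\gamma/2<1-\beta$, and let $\alpha=\gamma/3$. Let $B^0=(u^0,J^0)$ be the field of $f_0$, and put $\bar v(x):=J^0(T,x)/u^0(T,x)$. Choose $\omega_0\perp w_1-w_2$ with $\omega_0\cdot(w_3-w_1)\ne0$.

*Step 1: admissible points.* We call $x$ *admissible* if $\omega_0\cdot(\bar v(x)-w_1)\ne0$ and there are $\xi_1,\xi_2$ with
$$\xi_i\cdot(\bar v(x)-w_i)=0,\qquad\xi_i\cdot(w_{3-i}-w_i)=1,\qquad D(\xi_i)\ne0 .$$
Suppose that the first condition holds, but no $\xi_i$ exists. Then the polynomial $D(\xi)\,\xi\cdot(w_1-w_2)$ vanishes on $(\bar v(x)-w_i)^\perp$. As it has finitely many linear factors, $\bar v(x)$ lies on one of finitely many lines. Hence every inadmissible $x$ satisfies $\psi(\bar v(x))=0$ for one of finitely many affine functions $\psi$, each of which is nonzero at one of $w_1,w_2,w_3$.

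For such $\psi$, we have $u_T^0\,\psi(\bar v)=\nu*f_0$ with $\nu:=\psi(0)\mu_T+\nabla\psi\cdot j_T$. By (5.1), $\nu$ has a nonzero atom. Since $\hat\nu$ is entire and $\hat f_0(0)=1$, the analytic function $\nu*f_0$ is not identically zero. Thus a.e. point is admissible. Fix a compact set $E$ of admissible points with $\int_Eu^0_T\ge1-\varepsilon/2$.

*Step 2: local coordinates.* Let $\bar x\in E$, and choose $\omega=\pm\omega_0$ with $\omega\cdot(\bar v(\bar x)-w_1)>0$. Set
$$s:=\omega\cdot(x-tw_1)=\omega\cdot(x-tw_2),\qquad y_i:=\xi_i\cdot(x-tw_i),\quad i=1,2 .$$
Complete these to coordinates by linear forms $y_3,\dots,y_d$ which vanish on $\mathbf w_1$, $\mathbf w_2$ and $(1,\bar v(\bar x))$. Then $\mathbf w_1=\partial_{y_2}$, $\mathbf w_2=\partial_{y_1}$, and $B^0(T,\bar x)$ is a positive multiple of $\partial_s$.

Choose $\vartheta$ such that $D(\xi_i+\tau\omega)\ne0$ for $|\tau|\le4\vartheta$. Let $W$ be a small neighborhood of $(T,\bar x)$ in $(0,T]\times\mathbb R^d$, on whose closure
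$$p_1,p_2>0,\qquad(B^0)^s>0,\qquad|(B^0)^{y_i}|\le\tfrac\vartheta2(B^0)^s\quad(i=1,2).$$
The points $\bar x-Tw_k$ are distinct. After shrinking $W$, there are therefore cutoffs $\zeta_1,\zeta_2$, with $\zeta_i$ supported near $\bar x-Tw_i$, such that
$$\zeta_i(x-tw_k)=1_{\{i=k\}}\qquad\text{for all }(t,x)\in W\text{ and all }k. \tag{5.2}$$

For all data whose field is uniformly close to $B^0$, the rate $\dot s$ is bounded below in $W$, and the speed is at most $c_*$. So there are a neighborhood $V$ of $\bar x$ and an open interval $I$ slightly below $s(T,\bar x)$ with the following property. For every $s_*\in I$, each solution ending in $V$ crosses $\{s=s_*\}$ inside $W$ before time $T$, and this hyperplane meets $W\cap\{t=T\}$.

*Step 3: the data.* Cover $E$ by finitely many such sets $V^l$, and mark the associated objects by $l$. For $s_l\in I^l$, define
$$\Pi_{l,k}:=\{\omega^l\cdot(x-tw_k)=s_l\},\qquad\Pi_l:=\Pi_{l,1}=\Pi_{l,2}.$$
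The traces of these hyperplanes at $t=T$ are parallel. Choosing the $s_l$ generically, we ensure that $\Pi_l$ and $\Pi_{l',k}$ have disjoint traces whenever $l\ne l'$. Now set
$$h^l(x):=\sum_{n\ge n_0}\zeta^l_{\iota(n)}(x)\,H^l_n\big(\omega^l\cdot x-s_l,\ \xi^l_{\iota(n)}\cdot x\big),\qquad h:=\sum_lh^l,\qquad f:=f_0+h-\zeta_0\!\int h,$$
where $\zeta_0\in C_c^\infty$ has integral one. For large $n_0$, Lemma 5.2 gives the claimed norm bound and $|f-f_0|\le\frac\varepsilon2f_0$. In particular, $\int_Eu_T\ge1-\varepsilon$. By (5.1),
$$B=\sum_{k,l}p_k(t)\,h^l(x-tw_k)\,\mathbf w_k+R+\text{a locally Lipschitz field}, \tag{5.3}$$
where $R=r_t*h$ is almost Lipschitz and $\sup_t\|\nabla_xR\|_{L_2}<\infty$. Each $h^l$ is smooth off $\{\omega^l\cdot x=s_l\}$ and vanishes on $\{\omega^l\cdot x\ge s_l\}$.

Call a point of $\Pi_l\cap W^l$ *clean* if it lies on no $\Pi_{l',k}$ with $l'\ne l$. Near such a point, (5.2) and (5.3) give the form (4.3), in the coordinate $s-s_l$ and with $L-R$ Lipschitz. Moreover, $L\to B^0$ uniformly on $W^l$ as $n_0\to\infty$. Hence, for large $n_0$, Lemma 4.1 applies at all clean points with $t<T$. We cover these points by countably many of its balls $U$.

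*Step 4: proof of i).* Let $\eta$ be a generalized flow. The points which are not clean lie in bounded parts of finitely many affine subspaces of codimension two. A path hitting them spends time at least $\rho/C$ in their $\rho$-neighborhood, which has volume $O(\rho^2)$. Since $u$ is locally bounded, this event has probability zero.

Thus almost every path ending in $E$ hits one of the balls $U$. By Lemma 4.1, its hitting point is almost surely reached by uncountably many solutions starting at time zero. Continuing each of them along the given path proves i).

*Step 5: proof of ii).* Let $\Lambda(t,\cdot)$ be the Hardy–Littlewood maximal function of $|\nabla_xR(t,\cdot)|$. It is bounded in $L_2$, uniformly in $t$. As in [9], we use the inequality
$$|R(t,x)-R(t,x')|\le C\big(\Lambda(t,x)+\Lambda(t,x')\big)|x-x'|,$$
which holds for all $x,x'$ because $R$ is continuous. Call a solution *tame* if $\int_0^T\Lambda(t,X_t)\,dt<\infty$. Under any generalized flow, almost every solution is tame, since $u$ is locally bounded. By Grönwall's lemma, two tame solutions which meet stay together as long as they remain in a bounded region where $B-R$ is Lipschitz.

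Take a point of $\Pi_l\cap W^l$ at time $T$. It is clean by the choice of the $s_l$, and near it $B-R$ is Lipschitz on $\{s\ge s_l\}$. Apply Lemma 4.1 at a nearby point of $\Pi_l$ with $t<T$, so close that solutions through $U$ remain in this region until time $T$. Among tame solutions hitting $U$, the hitting point $Z$ then determines $X_T$.

Under a flow map, $X_T$ would in turn determine the whole path. The conditional law of the past given $Z$ would be a Dirac measure, contradicting Lemma 4.1. ∎

**Remark 5.4.** 1. *Smooth data.* Truncating the series for $h$ gives smooth positive densities converging to $f$ in the above norms. No subsequence of their flow maps converges almost everywhere, since the limit would be a flow map for $f$. Hence these norms and a positive lower bound do not control any local modulus of continuity of the flow, even for smooth data.

2. *Mean reversion.* Theorem 5.3 also applies to the process $M_t=(1-t)X_0+K_{g(t)}$ of [13], with $g(t)=t$ or $t^2$, on any $[0,T]$ with $T<1$ and positive masses at $g(T)$. Indeed, $K_{g(t)}/(1-t)$ is a noise in the time variable $g(t)/(1-t)$. Its law and flux are dilates of linear combinations of $\mu_g$, $j_g$ and $x\mu_g$. Multiplication by a coordinate preserves finite order, because $P_*\nu=0$ implies $P_*^2(x_i\nu)=0$. Thus (5.1) and its estimates persist near the terminal time, with the same $w_k$. This is all the proof needs, if tameness is also defined near that time. ⋄

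### 5.3 Flow Matching for the Kac Model

Finally, we show that the branching of trajectories can change the generated distribution.

**Theorem 5.5.** *Consider the Kac model with $d\ge2$ and any $a,c>0$. Let $f_0,\beta,\varepsilon$ be as in Theorem 5.3. For every sufficiently large $T$, the density $f$ in that theorem can be chosen such that there are velocity fields $v^n$ with the following properties:*

*i) They are smooth in $x$, bounded by $c$ in each component, and converge to $v$ locally uniformly on $[0,T]\times\mathbb R^d$. In particular, $\mathcal L(v^n)\to0$.*

*ii) The laws obtained by solving their ODEs exactly, backwards from $u_T$, converge in total variation to a density $\tilde f$ with $\frac12\|\tilde f-f\|_{L_1}\ge1-\varepsilon$.*

*Proof.* It suffices to obtain the bound $1-C\varepsilon$ with an absolute constant $C$. We run the preceding construction with $\omega_0=e_1$ and
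$$w_1=c(-1,1,1,\dots,1),\qquad w_2=c(-1,-1,1,\dots,1),\qquad w_3=c(1,\dots,1).$$
For positive data, $-c<v^1<c$. Hence all $\omega^l$ equal $e_1$, and $s=x^1+ct$ increases strictly along every solution.

Since $K_T/T\to0$ in probability, for large $T$ we can take $E\subset\{x^1>-cT/2\}$ and assume $\int_{x^1\ge cT/2}f_0\le\varepsilon$. The cutoffs $\zeta^l_i$, and thus $h$, can then be supported in $\{x^1>cT/2\}$.

A solution with $X_0^1<cT/2$ satisfies $X_t^1-ct<cT/2$. Near it, all terms of the sum in (5.3) with $w_k^1=c$ vanish. The other terms are smooth off $\{s=s_l\}$ and vanish on $\{s\ge s_l\}$. So every point $z$ of the solution has a neighborhood in which $B-R$ is Lipschitz on $\{s\ge s(z)\}$. By Step 5 above, two tame solutions starting in $\{x^1<cT/2\}$ which meet stay together until time $T$.

Fix a generalized flow $\eta$. Let $\mathcal G$ be the set of tame solutions with $X_0^1<cT/2$ which hit one of the balls $U$ from Step 3. Then $\eta(\mathcal G)\ge1-C\varepsilon$.

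The conditional law of the path given $X_T$ almost surely has no atoms in $\mathcal G$. Otherwise, $X_T$ would be injective on a subset of $\mathcal G$ of positive measure, whose paths we may assume to hit the same $U$. On this subset, $Z$ determines $X_T$ and hence the path, contradicting Lemma 4.1.

Using conditional quantiles, we can therefore choose a Borel set $\mathcal S\subset\mathcal G$ with $\eta(\mathcal S\mid X_T)=\varepsilon\,\eta(\mathcal G\mid X_T)$. Weight $\eta$ by
$$\varepsilon+(1-\varepsilon)\big(1_{\mathcal G^c}+\varepsilon^{-1}1_{\mathcal S}\big),$$
which has conditional mean one given $X_T$. The marginals $\rho_t$ of the weighted measure solve the continuity equation for $v$, with $\rho_T=u_T$ and $\varepsilon u\le\rho\le u/\varepsilon$. Put $\tilde f:=\rho_0$.

Let $A$ be the set of starting points of paths in $\mathcal G\setminus\mathcal S$. Each of these points starts exactly one tame solution. Hence $\int_Af=(1-\varepsilon)\eta(\mathcal G)$ and $\int_A\tilde f=\varepsilon\int_Af$, which gives $\frac12\|\tilde f-f\|_{L_1}\ge1-C\varepsilon$.

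With standard compactly supported mollifiers $\phi_n$ in space, define
$$v^n:=\frac{(\rho v)*\phi_n}{\rho*\phi_n}.$$
These are local weighted averages of the bounded continuous field $v$, which proves i). They are locally Lipschitz in $x$, uniformly in $t$, and $\rho*\phi_n$ solves their continuity equation. By [3, Proposition 8.1.8], their backward flows send $u_T*\phi_n$ to $\tilde f*\phi_n$. Starting from $u_T$ instead changes the result by at most $\|u_T-u_T*\phi_n\|_{L_1}\to0$. Since $\tilde f*\phi_n\to\tilde f$ in $L_1$, part ii) follows. ∎

## 6 Conclusions

The atoms and the anisotropy of the Kac model cannot be removed by passing to another constant-coefficient equation, whatever its order. The atoms also transport the roughness of the data to positive noise levels. Once three of them are non-collinear, a flow map is guaranteed by one derivative of the data in $L_1$, and by no smaller number of derivatives.

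Our counterexamples live on very fine scales. They give no large error in the Wasserstein distance and do not conflict with the experiments in [13, 14]. We have not determined the optimal Hölder exponent, nor the behavior of the flow ODE below $BV$ when all ballistic velocities are collinear. By Theorem 3.3, an isotropic or atomless finite-speed noise has to leave the class considered here, for instance through the singular damping of Remark 3.4.
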